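# Second Order Tail Asymptotics for the $M/G/1$ Retrial Queue with Non-Exponential Retrial Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the $M/G/1$ retrial queue with exponential retrial times, Liu and Zhao showed by a transform argument that the orbit size, given an idle server, is distributed as the number of Poisson arrivals in a random time $T_\tau$. We ask what this time is, and whether it exists for other retrial times. We identify it as a functional of the server's history. We assume load below one and a retrial density having a bounded nonincreasing majorant with finite first moment. For service tails regularly varying with index $-a<-2$, we prove that the queue length tails with and without retrials are equivalent, and that their difference has a phase transition. It is of the order of the service tail if the retrial tail is $O(t^{-\gamma})$ with $\gamma>1+1/a$. It is regularly varying with the larger index $-(a-1)/(2-\gamma)$, with an explicit constant, if the retrial tail is regularly varying with index $-\gamma$ and $1\le\gamma<1+1/a$. For arbitrary service distributions we also obtain a necessary and sufficient condition for stability. This condition can fail although the load is below one.

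## 1 Introduction

A tail equivalence allows one to replace a queueing system by a simpler one when estimating small probabilities. The second order term measures the resulting error. For retrial queues with independently retrying customers, both have been studied under exponential retrial times. This paper shows that the order of the error, and even the stability of the system, can depend on the retrial time distribution.

Customers arrive at a single server in a Poisson stream of rate $\lambda$. A customer who finds the server idle is served and then leaves. A customer who finds it busy joins the orbit and keeps trying until an attempt finds the server idle. The times between a customer's attempts are i.i.d. with distribution $G$ and finite mean $1/\mu$. Service times are i.i.d. copies of a positive r.v. $T_\beta$ with distribution $F_\beta$ and mean $\beta_1$. All these quantities are independent, and **we assume $\rho=\lambda\beta_1<1$ throughout**.

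The system regenerates at departures that leave it empty. We call it *stable* if the time between regenerations has finite mean. In that case, let $L_G$ be the stationary number of customers in the system, and let $R_G$ be the stationary orbit size conditioned on an idle server. Let $L_\infty$ be the stationary number of customers in the standard $M/G/1$ queue.

For exponential $G$ and subexponential $L_\infty$, Shang, Liu and Li (2006) [16] proved the equivalence theorem $P\{L_G>j\}\sim P\{L_\infty>j\}$. Yamamuro (2012) [18] and Masuyama [14] extended it to batch and Markovian arrivals. For regularly varying service tails, Liu, Min and Zhao [12] found the asymptotics of the difference between the two tails, and Liu and Zhao [13] obtained a two-term expansion of $P\{L_G>j\}$. All these papers use exponential retrial times.

Much less is known for other $G$; see the survey by Phung-Duc [15]. Yang, Posner, Templeton and Li (1994) [19] gave a stochastic decomposition and an approximation method. Liang and Kulkarni (1993) [11] proved stability at load below one for finite Erlang mixtures, and showed that this load condition is not sufficient for completely general single-server retrial queues. Further sufficient conditions are in Altman and Borovkov (1997) [2]. Solvable models with general retrial times, such as that of Gómez-Corral (1999) [9], allow only one orbit customer to retry. We know of no earlier tail asymptotics for the present model with non-exponential $G$.

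Our starting point is one step in [13]. There, complete monotonicity of an explicit transform is used to write $R_G$ as the number of Poisson arrivals in a random time $T_\tau$. The argument gives $T_\tau$ no meaning in the queue, and the transform is available only for exponential $G$. We ask: *what is $T_\tau$, when does it exist, and how does its tail depend on $G$?*

We use the following assumptions, where $\bar F=1-F$.

**Assumption A.** $\bar F_\beta$ is regularly varying with index $-a$, where $a>2$.

**Assumption B.** $G$ has a density $g\le g^*$, where $g^*$ is bounded and nonincreasing and $\int_0^\infty t g^*(t)\,dt<\infty$.

Assumption B holds for every bounded, eventually nonincreasing density with finite mean. Examples include:

(i) the exponential, Erlang, hyperexponential and uniform distributions;

(ii) the lognormal distributions;

(iii) the Lomax distributions $\bar G(t)=(1+t)^{-\gamma}$ with $\gamma>1$.

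To state the main result, put $y_0=1/(1-\rho)$. For $1\le\gamma<2$ and $y>y_0$, let
$$
\nu=\frac{a-1}{2-\gamma},\qquad \phi(s)=\min\Big\{\lambda s,\frac{(1-(1-\rho)s)^+}{\beta_1}\Big\},\qquad \Phi(y)=\int_0^{y_0}\frac{\phi(s)}{(y-s)^{\gamma}}\,ds .
$$

**Theorem 1.** *Under Assumptions A and B, the system is stable, $ER_G<\infty$, and $P\{L_G>j\}\sim P\{L_\infty>j\}$. Put*
$$
\Delta(j)=P\{L_G>j\}-P\{L_\infty>j\},\qquad c_G=\frac{ER_G}{1-\rho}+\frac{\lambda}{a\mu(1-\rho)^2}.
$$

*(i) If $\bar G(t)=O(t^{-\gamma})$ for some $\gamma>1+1/a$, then $\Delta(j)\sim c_G\bar F_\beta(j/\lambda)$.*

*(ii) Suppose that $\bar G$ is regularly varying with index $-\gamma$, where $1\le\gamma\le1+1/a$. Let $b(j)$ satisfy $b(j)^2\bar G(b(j))\sim j$. Then*
$$
\Delta(j)\sim c_G\bar F_\beta(j/\lambda)+c_*\,b(j)\bar F_\beta(b(j)),\qquad c_*=\frac{\lambda a}{a-1}\int_{y_0}^\infty(\mu\Phi(y))^{\nu}dy .
$$
*The second term is regularly varying with index $-\nu$, and it dominates when $\gamma<1+1/a$.*

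The constant $c_*$ is finite because $\Phi$ is bounded, $\Phi(y)=O(y^{-\gamma})$ and $\nu>1$.

**Remark 1.1.** For exponential $G$ we have $ER_G=\lambda\rho/(\mu(1-\rho))$. Then $c_G=\lambda(\rho+1/a)/(\mu(1-\rho)^2)$, which agrees with the retrial term in [13, Theorem 1].

**Remark 1.2.** The threshold has the following informal explanation. A service of length $b$ causes congestion during which of order $b^2$ attempts fail. Of order $b^2\bar G(b)$ of these are followed by a retrial time that outlasts the congestion. The orbit therefore stays large for a time of order $b$, while the server is again idle a fraction $1-\rho$ of the time.

If the service variance is infinite, the customers left over from successive congestions can accumulate without bound.

**Theorem 2.** *Under Assumption B, for any service distribution with $\rho<1$, the system is stable if and only if*
$$
\int_0^\infty E\min\{1,\,T_\beta^2\,\bar G(t)\}\,dt<\infty. \tag{1.1}
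$$
*If (1.1) fails, the number of customers left behind by the $n$th departure tends to infinity in probability.*

Condition (1.1) holds whenever $F_\beta$ or $G$ has finite variance. For Lomax tails $\bar F_\beta(t)=(1+t)^{-a}$ and $\bar G(t)=(1+t)^{-\gamma}$ with $a,\gamma>1$, it reads $a\gamma>2$.

Our method rests on the fact that the orbit is Poisson when conditioned on the server's history. Conditional Poisson arguments of this kind are known for backoff protocols (Aldous [1]), continuous polling (Kroese and Schmidt [10]) and greedy servers (Foss, Rolla and Sidoravicius [7]). The picture of one long service followed by fluid draining is also classical; see Zwart [20]. The main new estimate is a pathwise comparison of the attempt intensity with a reflected random walk (Theorem 3).

Section 2 identifies $T_\tau$. Section 3 proves the pathwise comparison and Theorem 2. Section 4 finds the tail of $T_\tau$, and Section 5 deduces Theorem 1. Section 6 gives concluding remarks.

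## 2 Preliminary

Start the system empty at time $t_0=0$. The $n$th service occupies $[s_n,t_n)$ and has length $S_n$. We call $[t_{n-1},s_n)$ the $n$th *idle period* and $[t_{n-1},t_n)$ the $n$th *cycle*. Let $N_{orb}(t)$ be the orbit size, and let $I_{ser}(t)$ be the indicator that the server is busy.

Let $m$ be the unique locally bounded solution of
$$
m(t)=\lambda+\int_0^t g(t-r)\,m(r)I_{ser}(r)\,dr,\qquad t\ge0. \tag{2.1}
$$
It is continuous, and $m(t)\ge m(0)=\lambda$. We call $m$ the *attempt intensity*. Its failed and successful parts are $f=mI_{ser}$ and $k=m-f$. Define
$$
\Lambda(t)=\int_0^t f(r)\bar G(t-r)\,dr,\qquad X_n=\int_{t_{n-1}}^{s_n}m(r)\,dr. \tag{2.2}
$$
The $n$th idle period has length at most $X_n/\lambda$, and $\Lambda$ does not increase during it.

**Lemma 2.1.** *The r.v.'s $X_1,S_1,X_2,S_2,\dots$ are independent, and each $X_n$ is exponential with mean 1. Given the path of $I_{ser}$ up to time $t$, the r.v. $N_{orb}(t)$ is Poisson with mean $\Lambda(t)$. This holds for fixed $t$ and for $t=t_n$.*

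*Proof.* Give each customer in advance its whole sequence of potential attempt epochs, beginning with its arrival time. These sequences form a Poisson process, with intensity measure $Q$, say. Assign service times in order of service.

We claim that, given the server's path up to $t$, the customers who have not entered service (including future arrivals) form a Poisson process. Its intensity is $Q$ restricted to the sequences that avoid the idle times in $[0,t]$.

This is true at $t_0$. Suppose that it is true at $t_n$. The first epochs after $t_n$ of the remaining customers then form a Poisson process on $(t_n,\infty)$, whose first point is $s_{n+1}$. Condition either on there being no point in $(t_n,t]$, or on the first point being at $t$. In both cases the other customers form the Poisson process restricted to sequences avoiding $(t_n,t]$. The service time $S_{n+1}$ is independent of them, and nobody enters service during it. The claim therefore holds throughout cycle $n+1$ and at $t_{n+1}$.

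Now fix the idle set. Consider the $Q$-mean density of those epochs whose predecessors all lie outside it. Decomposing according to the preceding epoch shows that this density solves (2.1).

Consequently the process of first epochs has intensity $m$ up to its first point. The cumulative intensity $X_{n+1}$ at that point is exponential with mean 1, independently of the server's past. Finally, a remaining customer is in the orbit at $t$ exactly when it has a last epoch $r\le t$. The $Q$-mass of these customers is $\Lambda(t)$. ∎

Let $N_t$ be an independent Poisson process of rate $\lambda$. Let $D_n(x)$ be the amount of time in the $n$th idle period during which $\Lambda>x$.

**Lemma 2.2.** *(i) The system is stable if $\{\Lambda(t_n)\}$ is tight. It is not stable if $\Lambda(t_n)\to\infty$ in probability.*

*(ii) Suppose that the system is stable. Then the law of $\Lambda(t)/\lambda$ given $I_{ser}(t)=0$ converges to that of a finite r.v. $T_\tau$, and*
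$$
R_G\stackrel{d}{=}N_{T_\tau},\qquad L_G\stackrel{d}{=}L_\infty+R_G, \tag{2.3}
$$
*with independent summands. For all but countably many $x$,*
$$
P\{\lambda T_\tau>x\}=\frac{\lambda}{1-\rho}\lim_{N\to\infty}\frac1N\sum_{n=1}^N ED_n(x). \tag{2.4}
$$

*Proof.* (i) Let $J\le\infty$ be the index of the first departure that leaves the system empty. It equals the number of arrivals up to the first regeneration, so $EJ$ is $\lambda$ times the mean regeneration time. By Lemma 2.1 and the elementary renewal theorem, $N^{-1}\sum_{n\le N}Ee^{-\Lambda(t_n)}\to1/EJ$. This proves (i).

(ii) The regeneration time has a density, so $(I_{ser}(t),N_{orb}(t))$ converges in law. Also $t_n/n\to1/\lambda$ a.s., and hence the limiting idle probability is $1-\rho$. By Lemma 2.1,
$$
E[e^{-(1-z)\Lambda(t)}\mid I_{ser}(t)=0]\to Ez^{R_G},\qquad 0\le z\le1.
$$
This gives the existence of $T_\tau$ and the first identity in (2.3).

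The second identity is the known decomposition [8, 19], whose derivation is short. Let $A(z)=Ez^{N_{T_\beta}}$, and let $V(z)$ be the stationary generating function of the orbit size just after a service begins. Departures see the time-stationary law, by level crossing and PASTA. Hence $Ez^{L_G}=V(z)A(z)$. Averaging over time gives
$$
Ez^{L_G}=(1-\rho)Ez^{R_G}+zV(z)\frac{1-A(z)}{1-z}.
$$
Eliminating $V$ shows that $Ez^{L_G}$ is $Ez^{R_G}$ times
$$
Ez^{L_\infty}=\frac{(1-\rho)(1-z)A(z)}{A(z)-z}. \tag{2.5}
$$

Finally, $\sum_{n\le N}D_n(x)$ differs from $\int_0^{N/\lambda}1\{I_{ser}(t)=0,\Lambda(t)>x\}\,dt$ by at most $|t_N-N/\lambda|$. This is $o(N)$ in mean, because $t_N\le\sum_{n\le N}(S_n+X_n/\lambda)$ makes $t_N/N$ uniformly integrable. So (2.4) holds at continuity points. ∎

**Remark 2.1.** For exponential $G$ we have $m=\lambda+\mu\Lambda$, and therefore
$$
\Lambda(t)/\lambda=\int_0^tI_{ser}(r)\exp\Big\{-\mu\int_r^t(1-I_{ser}(v))\,dv\Big\}dr .
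$$
Thus the r.v. $T_\tau$ of [13] is the server's past busy time, discounted at rate $\mu$ by the idle time that has elapsed since.

Extend $(X_n,S_n)$ to an i.i.d. sequence indexed by $\mathbb Z$. Call a sequence $\xi_n\ge1$ *moderate* if $\xi_n$ is a fixed function of this i.i.d. sequence shifted by $n$, and has all moments finite. Sums of moderate sequences are moderate. A union bound and Chernoff's inequality give two further rules.

- **(M1)** If $\xi_n$ is moderate and $\delta>0$, then $\sup_{i\le n}\{\xi_i-\delta(n-i)\}$ is moderate.
- **(M2)** Let $Y_l$ be a fixed function of $(X_l,S_l)$, with negative mean and with $Ee^{cY_l}<\infty$ for some $c>0$. Then $1+\sup_{i\le n}\sum_{l=i}^{n-1}Y_l$ is moderate.

We freely use Karamata's theorem, Potter's bounds and the uniform convergence theorem [5]. The letter $C$ denotes deterministic constants that may change from line to line. The main notation is:

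- $m,f,k$: intensities of all, failed and successful attempts;
- $\Lambda(t)$: conditional mean orbit size;
- $X_n,S_n$: integrated intensity over the $n$th idle period, and the $n$th service time;
- $D_n(x)$: time in the $n$th idle period with $\Lambda>x$.

## 3 Pathwise approximation for the attempt intensity

This section uses Assumption B but not Assumption A. Fix $\delta\in(0,\lambda)$ with $(\lambda+\delta)\beta_1<1$. Put $\lambda_\pm=\lambda\pm\delta$, and define
$$
W_n^\pm=\max_{1\le i\le n}\sum_{l=i}^{n-1}(\lambda_\pm S_l-1).
$$
Thus $W_1^\pm=0$ and $W^\pm_{n+1}=(W_n^\pm+\lambda_\pm S_n-1)^+$.

**Theorem 3.** *There is a moderate sequence $\xi_n$, depending on $\delta$, such that for all $n\ge1$ and all $t$ in cycle $n$,*
$$
\mu\big(W_n^-+\lambda_-(t-s_n)^+\big)-\xi_n\le m(t)\le\mu\big(W_n^++\lambda_+(t-s_n)^+\big)+\xi_n .
$$

### 3.1 A proof of Theorem 3

Let $u=\sum_{n\ge1}g^{*n}$ be the renewal density. The function $g*g$ is continuous and at most $2g^*(0)\bar G(t/2)$, so it is directly Riemann integrable. Since $g$ is bounded and tends to 0, the key renewal theorem shows that $u$ is bounded and tends to $\mu$. Hence $h(v)=\sup_{r\ge v}|u(r)-\mu|$ is bounded and decreases to 0.

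Set $m=f=k=0$ at negative times. For $s\le t$ define
$$
q_s(t)=\lambda1\{t\ge0\}+\int_{-\infty}^sf(r)g(t-r)\,dr,\qquad \Lambda_s(t)=\int_s^tf(r)\bar G(t-r)\,dr,
$$
$$
K(s,t)=\int_s^tk(r)\,dr,\qquad \ell(t)=1+\sup_{s\le t}\{K(s,t)-2(t-s)/\beta_1\}.
$$
On $[s,\infty)$, equation (2.1) becomes $f(t)=q_s(t)-k(t)+\int_s^tg(t-r)f(r)\,dr$. Solving and integrating this renewal equation give, respectively,
$$
m(t)=q_s(t)+\int_s^tu(t-r)(q_s(r)-k(r))\,dr, \tag{3.1}
$$
$$
\Lambda_s(t)=\int_s^tq_s(r)\,dr-K(s,t). \tag{3.2}
$$
In particular,
$$
\Lambda(t)=\lambda t-K(0,t). \tag{3.3}
$$
For $t$ in cycle $n$ we have
$$
\ell(t)\le\ell_n:=1+X_n+\sup_{i\le n}\sum_{l=i}^{n-1}(X_l-2S_l/\beta_1),
$$
and $\ell_n$ is moderate by (M2).

The first lemma says that the attempt intensity cannot fall quickly.

**Lemma 3.1.** *For all $t,v\ge0$, we have $m(t-v)\le C(m(t)+\ell(t)+v)$.*

*Proof.* Write $H=m(t)+\ell(t)\ge1$. Choose $v_0\ge1$ such that $u\ge\mu/2$ on $[v_0-1,\infty)$. For $s\le t-v_0$, (3.1) gives
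$$
\frac\mu2\int_s^{s+1}q_s\le m(t)+\|u\|_\infty K(s,t)\le C(H+t-s).
$$
It also gives $\int_s^{s+1}m\le(1+\|u\|_\infty)\int_s^{s+1}q_s$. Since $\sum_i(1+i)g^*(i)<\infty$, it follows for such $s$ and all $r\ge s$ that
$$
q_s(r)\le\lambda+\sum_{i\ge0}g^*(i)\int_{s-i-1}^{s-i}m\le C(H+t-s).
$$
Now take $s=t-v-v_0$. By (3.1), $m(t-v)\le(1+v_0\|u\|_\infty)\sup_{r\ge s}q_s(r)$. ∎

**Lemma 3.2.** *There is a bounded deterministic function $\chi$, with $\chi(w)\to0$ as $w\to\infty$, such that for $w=t-s\ge0$,*
$$
\Lambda_s(t)\le\lambda w-K(s,t)+C(m(s)+\ell(s))+\chi(w)w, \tag{3.4}
$$
$$
|m(t)-\mu\Lambda_s(t)|\le\chi(w)(m(s)+\ell(s)+w)+C\ell(t). \tag{3.5}
$$

*Proof.* Lemma 3.1, applied at time $s$, gives
$$
q_s(s+r)\le\lambda+C(m(s)+\ell(s))\bar G(r)+C\int_r^\infty\bar G. \tag{3.6}
$$
For $s<0$ this is trivial. Together with (3.2), it proves (3.4).

By (3.1) and (3.2),
$$
|m(t)-\mu\Lambda_s(t)|\le q_s(t)+\int_0^wh(v)\big(q_s(t-v)+k(t-v)\big)dv.
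$$
By (3.6), the terms involving $q_s$ total at most
$$
C+C\int_0^wh+C(m(s)+\ell(s))\big(\bar G(w)+(h*\bar G)(w)\big).
$$
The function $h1_{[0,w]}$ is a mixture of indicators of intervals $[0,v]$, and $K(t-v,t)\le\ell(t)+2v/\beta_1$. Therefore
$$
\int_0^wh(v)k(t-v)\,dv\le h(0)\ell(t)+\frac2{\beta_1}\int_0^wh. \tag{3.7}
$$
Since $\int_0^wh=o(w)$ and $(h*\bar G)(w)\to0$, (3.5) follows. ∎

We now prove Theorem 3. Let $t$ be in cycle $n$, and put $v=(t-s_n)^+$.

*Lower bound.* Take $s=t_{i-1}$ with $1\le i\le n$, and let $w=t-s$. Since $q_s\ge\lambda$, (3.1) and (3.7) give
$$
m(t)/\mu\ge(\lambda-\delta/2)w-K(s,t)-C\ell(t).
$$
Here $w\ge\sum_{l=i}^{n-1}S_l+v$ and $K(s,t)\le\sum_{l=i}^nX_l$. Hence
$$
m(t)/\mu\ge\sum_{l=i}^{n-1}(\lambda_-S_l-1)+\lambda_-v-\sum_{l=i}^{n-1}(X_l-1-\delta S_l/2)-C\ell_n.
$$
Bound the second sum by (M2), and maximize over $i$.

*Upper bound.* Put $\delta'=\delta\beta_1/4$ and $M=\lambda_+/\delta'>\lambda$. The constant $M$ can be included in $\xi_n$, so assume $m(t)>M$. Let $s$ be the last time before $t$ with $m(s)=M$. Suppose that it lies in cycle $i$, and let $w=t-s$. By Lemma 3.2,
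$$
m(t)/\mu\le(\lambda+\delta/2)w-K(s,t)+C(\ell_i+\ell_n).
$$
Since $m\ge M$ on $[s,t]$, the idle time in this interval is at most $K(s,t)/M$. Thus
$$
w\le\sum_{l=i}^{n-1}S_l+v+\frac{K(s,t)}M,\qquad K(s,t)\ge\sum_{l=i}^{n-1}X_l-\ell_i.
$$
It follows that
$$
m(t)/\mu\le W_n^++\lambda_+v+\sum_{l=i}^{n-1}\big(1-(1-\delta')X_l-\delta S_l/2\big)+C(\ell_i+\ell_n).
$$
The summands have mean $-\delta'$. Add $\delta'/2$ to each of them, and subtract $(n-i)\delta'/2$ from $C\ell_i$. By (M2) and (M1), the whole error is bounded by a moderate sequence. ∎

### 3.2 Two bounds for $\Lambda$

Let $Z_w(t)=\Lambda(t)-\Lambda_{t-w}(t)$. This is the conditional mean number of orbit customers who have made no attempt during the last $w$ time units. Note that $Z_0=\Lambda$.

**Lemma 3.3.** *For each $\varepsilon>0$ there is $C$ such that, for all $t,w\ge0$,*
$$
(1-\varepsilon)\frac{m(t)}\mu-C\ell(t)\le\Lambda(t)\le(1+\varepsilon)\frac{m(t)}\mu+C\ell(t)+C\int_0^wv\bar G(v)\,dv+Z_w(t).
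$$

*Proof.* We have $\ell(t-w_0)\le\ell(t)+2w_0/\beta_1$. By (3.5) and Lemma 3.1,
$$
|m(t)-\mu\Lambda_{t-w_0}(t)|\le C\chi(w_0)(m(t)+w_0)+C\ell(t).
$$
For $w\ge w_0$, Lemma 3.1 also gives
$$
\int_{w_0}^wf(t-v)\bar G(v)\,dv\le C(m(t)+\ell(t))\int_{w_0}^\infty\bar G+C\int_0^wv\bar G(v)\,dv.
$$
These constants do not depend on $w_0$, so it suffices to choose $w_0$ large. For $w<w_0$, use $Z_{w_0}\le Z_w$. ∎

The zeros of $W^+$ cut the positive integers into *blocks*, each beginning at a zero. The block lengths are i.i.d. copies of
$$
\sigma=\inf\Big\{n\ge1:\sum_{l=1}^n(\lambda_+S_l-1)\le0\Big\},\qquad E\sigma<\infty.
$$
Let $\hat\sigma_i$ be the length of the block starting at $i$, and put $\hat\sigma_i=1$ if no block starts there.

At each index where no block starts, replace $\hat\sigma_i$ by a fresh independent copy of $\sigma$. This gives a sequence $\sigma_i\ge\hat\sigma_i$. It is i.i.d., because $\sigma_1,\dots,\sigma_{i-1}$ determine whether a block starts at $i$, and in either case $\sigma_i$ has the conditional law of $\sigma$.

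On a block of length $\sigma$,
$$
\lambda_+\sum_{l\in\text{block}}S_l\le\sigma,\qquad W_l^++\lambda_+S_l\le\sigma\quad\text{for each }l\text{ in the block}. \tag{3.8}
$$
Finally, let $\zeta_n=1+\sup_{i\le n}\sum_{l=i}^{n-1}(\beta_1/2-S_l)$, which is moderate.

**Lemma 3.4.** *For $t$ in the $n$th idle period and $w\ge0$,*
$$
Z_w(t)\le C\sum_{d=1}^{n-1}(\hat\sigma_{n-d}^2+\xi_{n-d}^2)\,\bar G\Big(w\vee\big(\tfrac{\beta_1}2(d-\hat\sigma_{n-d})-\zeta_n\big)\Big).
$$

*Proof.* By Theorem 3 and $S_i\xi_i\le S_i^2+\xi_i^2$,
$$
\int_{s_i}^{t_i}f\le CS_i(W_i^++\lambda_+S_i)+\xi_i^2.
$$
By (3.8), the first term sums over a block to at most $C$ times the squared block length. For $i<n$ we have $t-t_i\ge\beta_1(n-1-i)/2-\zeta_n$. If $i$ lies in a block starting at $n-d$, then $n-1-i\ge d-\hat\sigma_{n-d}$. Summing over $i<n$ gives the bound. ∎

### 3.3 A proof of Theorem 2

*Sufficiency.* We first show that
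$$
E(\sigma\wedge x)^2\le CE(T_\beta\wedge x)^2,\qquad x\ge1. \tag{3.9}
$$
Let $\sigma'\le\sigma$ be defined as $\sigma$ is, but with $S_l\wedge x$ in place of $S_l$. By Wald's identity, $P\{\sigma'\ne\sigma\}\le E\sigma\,\bar F_\beta(x)$. The truncated walk has drift at most $\lambda_+\beta_1-1<0$ and stops in $[-1,0]$. Wald's second identity therefore gives $E\sigma'^2\le C(1+E(T_\beta\wedge x)^2)$. These two estimates imply (3.9).

Taking $x=p^{-1/2}$ in (3.9) gives $E\min\{1,p\sigma^2\}\le CE\min\{1,pT_\beta^2\}$ for $0<p\le1$. So (1.1) implies that $\sum_d\sigma_d^2\bar G(\beta_1d/4-M)$ converges a.s. for each $M$, where $\bar G=1$ at negative arguments.

Since $E\sigma<\infty$, the r.v.'s $\sup_{d<n}(\sigma_{n-d}-d/2)$ are tight. So are the $\zeta_n$. Apply Lemma 3.4 with $w=0$. For large $M$, with probability arbitrarily close to 1 uniformly in $n$,
$$
\Lambda(t_{n-1})\le C\sum_{d=1}^{n-1}(\sigma_{n-d}^2+\xi_{n-d}^2)\,\bar G(\beta_1d/4-M).
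$$
The $\sigma$-part is tight and the $\xi$-part has bounded mean. Thus $\{\Lambda(t_n)\}$ is tight, and the system is stable by Lemma 2.2.

*Necessity.* The lower bound in Theorem 3 gives $\int_{s_i}^{t_i}f\ge(cS_i^2-C\xi_i^2)^+$ for some $c>0$. Also $t_n-s_i\le\sum_{l=i}^n(S_l+X_l/\lambda)$. By stationarity, $\Lambda(t_n)$ stochastically dominates the sum of the first $n$ terms of
$$
\sum_{d\ge0}(cS_{-d}^2-C\xi_{-d}^2)^+\,\bar G\Big(\sum_{l=-d}^0(S_l+X_l/\lambda)\Big).
$$
By the strong law, the argument of $\bar G$ is eventually at most $2d/\lambda$. The series $\sum_d\xi_{-d}^2\bar G(2d/\lambda)$ has finite mean. If (1.1) fails, then $\sum_dS_{-d}^2\bar G(2d/\lambda)=\infty$ a.s., by the three-series theorem. Hence $\Lambda(t_n)\to\infty$ in probability, and Lemmas 2.1 and 2.2 finish the proof. ∎

## 4 Asymptotic analysis for the tail of $T_\tau$

From now on Assumptions A and B hold. Then (1.1) holds, $\{\Lambda(t_n)\}$ is tight, and $T_\tau$ exists.

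**Theorem 4.** *We have $P\{\lambda T_\tau>x\}=o(x\bar F_\beta(x))$. Put $c_\tau=\lambda/(a\mu(1-\rho)^2)$. Then*
$$
P\{\lambda T_\tau>x\}\sim\begin{cases}c_\tau\bar F_\beta(x/\lambda)&\text{in case (i) of Theorem 1},\\ c_\tau\bar F_\beta(x/\lambda)+c_*b(x)\bar F_\beta(b(x))&\text{in case (ii) of Theorem 1}.\end{cases}
$$

We use two known results. By Veraverbeke's theorem [17], if $0<\lambda'\beta_1<1$, then
$$
P\Big\{\sup_n\sum_{l=1}^n(\lambda'S_l-1)>y\Big\}\sim\frac{y\bar F_\beta(y/\lambda')}{(a-1)(1-\lambda'\beta_1)}. \tag{4.1}
$$
By Bennett's inequality [4], independent centred r.v.'s $Y_l\le\theta$ with total variance at most $V$ satisfy
$$
P\Big\{\sum_lY_l>\eta\Big\}\le\big(eV/(\eta\theta)\big)^{\eta/\theta},\qquad \eta,\theta>0. \tag{4.2}
$$

Fix $\varepsilon\in(0,1/4)$. Within the $n$th idle period, define

- $D_n'(x)$ as the time during which $m>\mu x$;
- $D_n''(x)$ as the time during which $\Lambda>x$ and $m\le(1-3\varepsilon)\mu x$.

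Then
$$
D_n'((1+3\varepsilon)x)+D_n''(x)\le D_n(x)\le D_n'((1-3\varepsilon)x)+D_n''(x). \tag{4.3}
$$
The right inequality always holds. By Lemma 3.3, the left one holds on $\{\ell_n\le\sqrt x\}$ for large $x$.

Each of the three expressions in (4.3) is at most $2X_n/\lambda$. By the Cauchy–Schwarz inequality, an event of probability $O(x^{-2p})$ therefore contributes only $O(x^{-p})$ to their means.

### 4.1 Idle time with a high attempt intensity

**Lemma 4.1.** *As $x\to\infty$, both $\liminf_nED_n'(x)$ and $\limsup_nED_n'(x)$ are asymptotic to $\bar F_\beta(x/\lambda)/(a\mu(1-\rho))$.*

*Proof.* Let $\pi_n(y)=E\int_{t_{n-1}}^{s_n}m(t)1\{m(t)>\mu y\}\,dt\le1$. The r.v. $X_n$ has mean 1 and is independent of $W_n^\pm$. So Theorem 3 gives, for every $p$ and uniformly in $n$,
$$
P\{W_n^->y+\sqrt y\}-O(y^{-p})\le\pi_n(y)\le P\{W_n^+>y-\sqrt y\}+O(y^{-p}).
$$
The $W_n^\pm$ converge in law to the suprema in (4.1) with $\lambda'=\lambda_\pm$. Since $\delta$ is arbitrarily small, both $\liminf_n\pi_n(y)$ and $\limsup_n\pi_n(y)$ are asymptotic to $y\bar F_\beta(y/\lambda)/((a-1)(1-\rho))$.

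The identity $1\{v>x\}/v=1\{v>x\}/x-\int_x^\infty1\{v>y\}y^{-2}dy$, applied with $v=m(t)/\mu$, gives
$$
\mu ED_n'(x)=\frac{\pi_n(x)}x-\int_x^\infty\frac{\pi_n(y)}{y^2}\,dy.
$$
Apply Fatou's lemma in both directions, and use $\int_x^\infty\bar F_\beta(y/\lambda)\,dy/y\sim\bar F_\beta(x/\lambda)/a$. ∎

### 4.2 Idle time with a low attempt intensity

**Lemma 4.2.** *There is $\theta_*>0$ such that*
$$
P\Big\{\sigma>n,\ \max_{1\le l\le n}S_l\le\theta_*n\Big\}=O(n^{-a-1}).
$$
*Consequently $P\{\sigma>n\}=O(\bar F_\beta(n))$ and $E\sigma^2<\infty$.*

*Proof.* The event implies $n^{-1}\sum_{l=1}^n\lambda_+(S_l\wedge\theta_*n)>1$. The left side has mean at most $\lambda_+\beta_1<1$ and variance $O(1/n)$. So (4.2) gives the first claim for small $\theta_*$. By Wald's identity, the probability that $S_l>\theta_*n$ for some $1\le l\le\sigma$ is at most $E\sigma\,\bar F_\beta(\theta_*n)$. This gives the rest. ∎

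The next lemma shows that $D_n''$ is essentially caused by a single long service.

**Lemma 4.3.** *Suppose that $\bar G\le\hat G$ eventually, where $\hat G$ is regularly varying with index $-\gamma$ and $1\le\gamma<2$. Let $b=b(x)$ satisfy $b^2\hat G(b)\sim x$. Then*
$$
\sup_nED_n''(x)=O(b\bar F_\beta(b)). \tag{4.4}
$$
*Moreover, there are $C,c_0>0$ such that, for all small $\theta>0$ and all $M\ge1$, uniformly in $n$,*
$$
\Big|ED_n''(x)-\sum_{1\vee(n-Mb)\le i<n}E[D_n''(x);S_i>\theta b]\Big|\le(CM^{-c_0}+o(1))\,b\bar F_\beta(b). \tag{4.5}
$$

*Proof.* The function $b\bar F_\beta(b)$ is regularly varying in $x$ with index $-\nu$. Call an event *negligible* if its probability is $O(x^{-2\nu-2})$ uniformly in $n$. Such an event contributes $o(b\bar F_\beta(b))$ to $ED_n''$. We may thus assume that $\ell_n\le\sqrt x$ and $\zeta_n\le b$.

By Karamata's theorem,
$$
\int_0^{\theta_0b}v\bar G(v)\,dv\le\Big(\frac{\theta_0^{2-\gamma}}{2-\gamma}+o(1)\Big)x.
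$$
Also $(1+\varepsilon)(1-3\varepsilon)\le1-2\varepsilon$. So, for a small fixed $\theta_0$ and large $x$, Lemma 3.3 shows that
$$
D_n''(x)>0\ \text{ implies }\ Z_{\theta_0b}(t)>\varepsilon x\ \text{ for some }t\text{ in idle period }n. \tag{4.6}
$$

Fix $\alpha\in(1/a,1/2)$. For $\theta_1\in(0,1/2]$, to be chosen below, put $r_d=\theta_1b(1\vee d/b)^\alpha$. Let
$$
\mathcal E_n=\{\hat\sigma_{n-d}>r_d\text{ for some }1\le d<n\}.
$$
Outside $\mathcal E_n$ we have $\hat\sigma_{n-d}\le(b\vee d)/2$. In Lemma 3.4 with $w=\theta_0b$, the argument of $\bar G$ is then at least $c(b\vee d)$, where $c>0$ does not depend on $\theta_1$. Hence
$$
\frac{Z_{\theta_0b}(t)}x\le C\sum_{d<n}Y_d+\frac Cx\sum_{d<n}\xi_{n-d}^2\bar G(cd),
$$
where
$$
Y_d=x^{-1}\sigma_{n-d}^2\,1\{\sigma_{n-d}\le r_d\}\,\bar G(c(b\vee d)).
$$

By Minkowski's inequality, the $\xi$-sum has bounded moments of all orders. So the second term exceeds $\varepsilon/2$ only on a negligible event.

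The $Y_d$ are independent, and $\sum_dEY_d=O(1/x)$. Since $2\alpha<\gamma$, Potter's bounds give $Y_d\le C\theta_1^2$, with $C$ independent of $\theta_1$. Their total variance is therefore $O(1/x)$. By (4.2), we can fix $\theta_1$ so small that the first term also exceeds $\varepsilon/2$ only on a negligible event.

By (4.6), $D_n''>0$ now implies $\mathcal E_n$, up to a negligible event. For $0<c_0<\alpha a-1$, Lemma 4.2 and Potter's bounds give
$$
P\{\hat\sigma_{n-d}>r_d\}\le C\bar F_\beta(b)(1\vee d/b)^{-1-c_0}. \tag{4.7}
$$
Events determined by the service times are independent of $X_n$, and $D_n''\le X_n/\lambda$. Summing (4.7) over $d$ therefore proves (4.4).

For (4.5), the terms with $d>Mb$ in (4.7) total at most $CM^{-c_0}b\bar F_\beta(b)$. Take $\theta<\theta_*\theta_1$. By Lemma 4.2, outside an event of probability $O(Mb^{-a})$ determined by the service times, a block longer than $\theta_1b$ that starts in $[n-Mb,n)$ forces $S_i>\theta b$ for some $i\ge1$ in $[n-Mb,n+b]$.

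The r.v. $D_n''$ is independent of the $S_i$ with $i\ge n$. By (4.4), these indices contribute only $O((b\bar F_\beta(b))^2)$. This proves the upper bound on $ED_n''$ in (4.5).

For the lower bound, use Bonferroni's inequality and $D_n''\le X_n/\lambda$. Pairs of long services contribute $O((b\bar F_\beta(b))^2)$. ∎

### 4.3 The orbit after one long service

In this subsection we are in case (ii) of Theorem 1, and $\hat G=\bar G$. Since $2-\gamma>1/2$ and $t\bar G(t)\to0$,
$$
\sqrt b=o(x),\qquad x=o(b). \tag{4.8}
$$
Fix $\theta>0$ and $M\ge1$. Put $V_i=\sum_{i<n\le i+Mb}D_n''(x)$ and
$$
v_M(z)=(1-\rho)\,z\cdot\mathrm{Leb}\{y:\ y_0<y<M/(\lambda z),\ \mu z^{2-\gamma}\Phi(y)>1\}.
$$
The function $\Phi$ is continuous and strictly decreasing, so $v_M$ is continuous. It is bounded by $M/\lambda$.

**Lemma 4.4.** *Conditionally on $S_i>\theta b$, we have $V_i/b-v_M(S_i/b)\to0$ in probability as $x\to\infty$, uniformly in $i\ge1$.*

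*Proof.* The symbols $o_P$ and $O_P$ refer to the conditional law. They are uniform in $i$, and in the variables $r,s,y$ over bounded ranges.

The r.v. $z=S_i/b\ge\theta$ is tight, so we may confine it to a compact set. The conditioning does not affect the $X_n$ or the other $S_n$. Nor does it affect $W_i^\pm$ and $\Lambda(s_i)$, which are $O_P(1)$. The conditioning event has only polynomially small probability. Hence the maximum of any moderate sequence over $O(b)$ given indices is $o_P(\sqrt b)$.

*Step 1: the congestion.* By the law of large numbers, for $r>0$,
$$
W^\pm_{i+\lceil rb\rceil}=b\big(\lambda_\pm z-(1-\lambda_\pm\beta_1)r\big)^++o_P(b).
$$
Put $r_0=\lambda zy_0$. Since $\delta$ is arbitrarily small, Theorem 3 gives
$$
m(t)=\begin{cases}\mu\lambda(t-s_i)+o_P(b)&\text{during service }i,\\ \mu b(1-\rho)(r_0-r)^++o_P(b)&\text{during cycle }i+\lceil rb\rceil.\end{cases}
$$
Fix $\eta>0$. In the cycles with $r\le r_0-\eta$, the intensity $m$ is of order $b$, so their total idle time is $O_P(1)$. The cycles with $r_0-\eta<r\le r_0$ have total idle time at most $\eta b/\lambda+o_P(b)$.

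So, for $r\le r_0$, cycle $i+\lceil rb\rceil$ ends at time $s_i+b(z+\beta_1r)+o_P(b)$. Since $z+\beta_1r_0=zy_0$, we obtain
$$
m(s_i+bzs)=\mu bz\,\phi(s)+o_P(b),\qquad s\ge0. \tag{4.9}
$$

*Step 2: the attempt intensity afterwards.* We claim that, for fixed $\eta>0$,
$$
m(s_i+bzy)=o_P(x),\qquad y\ge y_0+\eta. \tag{4.10}
$$
Cycle $n$ has length at most $S_n+X_n/\lambda$. With probability tending to 1, the times in (4.10) therefore lie in cycles with $r\ge r_0+\eta'$, where $\eta'=\lambda\theta\eta/2$.

For small $\delta$, the block containing $i$ has ended before these cycles, by the law of large numbers. The subsequent blocks have i.i.d. lengths with finite variance. So the longest of the next $O(b)$ blocks has length $o_P(\sqrt b)$. Now (4.10) follows from Theorem 3, (3.8) and (4.8).

*Step 3: the orbit afterwards.* Let $t=s_i+bzy$ with $y\ge y_0+2\eta$. Split the integral (2.2) for $\Lambda(t)$ at $s_i$ and at $s_i+bz(y_0+\eta)$.

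The first part is at most $\Lambda(s_i)=O_P(1)$. The last part is $o_P(x)$, by (4.10) and the integrability of $\bar G$.

In the middle part, $\bar G(bz(y-s))=\bar G(b)\big(z^{-\gamma}(y-s)^{-\gamma}+o(1)\big)$ uniformly in $s\le y_0+\eta$. The integral of $m-f=k$ over this part is $O_P(b)=o_P(b^2)$, so $f$ may be replaced by $m$. By (4.9) and $b^2\bar G(b)\sim x$,
$$
\Lambda(s_i+bzy)=x\big(\mu z^{2-\gamma}\Phi(y)+o_P(1)\big),\qquad y\ge y_0+2\eta. \tag{4.11}
$$

*Step 4: the idle time.* For the same $t$, relations (3.3), (4.8) and (4.11) give $K(s_i,t)=\lambda bzy+o_P(b)$. Since the $X_n$ have mean 1, the number of services begun in $(s_i,t]$ is also $\lambda bzy+o_P(b)$. The idle time in $[s_i,t]$ is thus
$$
bzy-bz-\rho bzy+o_P(b)=(1-\rho)bz(y-y_0)+o_P(b).
$$
As $\eta$ is arbitrary, the idle time divided by $b$ has limiting density $(1-\rho)z1\{y>y_0\}$ in the variable $y$. In the region $y>y_0$, the restriction $n\le i+Mb$ corresponds to $y<M/(\lambda z)$.

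By (4.10), the condition on $m$ in the definition of $D_n''$ holds for $y\ge y_0+2\eta$. By (4.11), the condition $\Lambda>x$ corresponds to $\mu z^{2-\gamma}\Phi(y)>1$, and equality holds for at most one $y$. Letting $\eta\to0$ proves the lemma. ∎

### 4.4 A proof of Theorem 4

By (2.4), (4.3) and Lemma 4.1, the terms $D_n'$ contribute $((1\pm3\varepsilon)^{-a}+o(1))c_\tau\bar F_\beta(x/\lambda)$ to the lower and upper bounds for $P\{\lambda T_\tau>x\}$. It remains to evaluate the terms $D_n''$ and let $\varepsilon\to0$. The exceptional values of $x$ in (2.4) are covered by monotonicity.

*The general bound.* Since $t\bar G(t)\to0$, there is a slowly varying $L_1(t)\to0$ with $\bar G(t)\le L_1(t)/t$ eventually. Apply (4.4) with $\hat G(t)=L_1(t)/t$. Then $b/x\to\infty$, so $b\bar F_\beta(b)=o(x\bar F_\beta(x))$.

*Case (i).* We may assume $\gamma<2$. Apply (4.4) with $\hat G(t)=Ct^{-\gamma}$. Here $\nu>a$, so $b\bar F_\beta(b)=o(\bar F_\beta(x))$.

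*Case (ii).* Given $S_i>\theta b$, the r.v. $S_i/b$ converges in law to the density $a\theta^az^{-a-1}$ on $(\theta,\infty)$. Also $V_i/b\le\sum_{i<n\le i+Mb}X_n/(\lambda b)$ is uniformly integrable. By Lemma 4.4, uniformly in $i$,
$$
\frac{E[V_i;S_i>\theta b]}{b\bar F_\beta(b)}\to\int_\theta^\infty v_M(z)\,az^{-a-1}dz.
$$
Average (4.5) over $n\le N$ and interchange the sums over $n$ and $i$. The boundary terms are $O(b^2/N)$. Let $N\to\infty$, then $x\to\infty$, and finally $\theta\to0$ and $M\to\infty$. The upper and lower limits of $N^{-1}\sum_{n\le N}ED_n''(x)$ are then both asymptotic to $b\bar F_\beta(b)$ times
$$
(1-\rho)\int_{y_0}^\infty\!\!\int_0^\infty az^{-a}\,1\{\mu z^{2-\gamma}\Phi(y)>1\}\,dz\,dy=\frac{(1-\rho)a}{a-1}\int_{y_0}^\infty(\mu\Phi(y))^\nu dy.
$$
Multiplying by the factor $\lambda/(1-\rho)$ in (2.4) gives $c_*$. ∎

## 5 Second order expansion of the tail probability for $L_G$

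We now complete the proof of Theorem 1, using two known facts.

**Lemma 5.1.** *(i) (Asmussen, Klüppelberg and Sigman [3].) If $P\{T>t\}$ is regularly varying, then $P\{N_T>j\}\sim P\{\lambda T>j\}$.*

*(ii) (Chover, Ney and Wainger [6].) If $\{w_j\}_{j\ge0}$ is a regularly varying probability sequence, then $\sum_{n\ge0}(1-\rho)\rho^nw_j^{*n}\sim\rho w_j/(1-\rho)$.*

Take $w_j=P\{N_{T_\beta}>j\}/\rho$. By (2.5), $(L_\infty-1)^+$ has the compound geometric law in Lemma 5.1(ii). Hence
$$
P\{L_\infty=j\}\sim\frac{\bar F_\beta(j/\lambda)}{1-\rho},\qquad P\{L_\infty>j\}\sim\frac{j\bar F_\beta(j/\lambda)}{(a-1)(1-\rho)}. \tag{5.1}
$$
By (2.3) and Theorem 4,
$$
P\{R_G>j\}\le P\{\lambda T_\tau>j/2\}+P\{N_{j/(2\lambda)}>j\}=o(j\bar F_\beta(j)).
$$
Since $a>2$, this gives $ER_G<\infty$. It also shows that the tail of $R_G$ is negligible compared with the regularly varying tail of $L_\infty$. So (2.3) gives $P\{L_G>j\}\sim P\{L_\infty>j\}$.

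Next, (2.3) gives the exact formula
$$
\Delta(j)=\sum_{l=0}^jP\{L_\infty=l\}\,P\{R_G>j-l\}.
$$
In cases (i) and (ii), Theorem 4 and Lemma 5.1(i) give $P\{R_G>j\}\sim P\{\lambda T_\tau>j\}$. Both sequences in the convolution are therefore summable and regularly varying. Splitting the sum at $j/2$ and using dominated convergence, we obtain
$$
\Delta(j)\sim ER_G\cdot P\{L_\infty=j\}+P\{R_G>j\}.
$$
Substituting (5.1) and Theorem 4 proves Theorem 1. ∎

## 6 Concluding remarks

Theorem 1 yields two-term expansions of a new form. Suppose that $\bar F_\beta(t)=r_1t^{-a}+r_2t^{-a-h}$ for large $t$, with $a>2$ and $h>1$. By [13, Theorem 1] and case (i) for exponential $G$, the tail $P\{L_\infty>j\}$ equals its leading term up to $O(j^{-a})$. For Lomax retrial times with $1<\gamma<1+1/a$, it follows that
$$
P\{L_G>j\}=\frac{\lambda^ar_1}{(a-1)(1-\rho)}\,j^{-a+1}+c_*r_1\,j^{-\nu}+o(j^{-\nu}).
$$

The table shows the orders given by Theorem 1 for these service tails with $a=2.5$, the value used in the numerical section of [13]. The retrial times are Lomax with index $\gamma$.

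| $\gamma$ | Order of $\Delta(j)$ | Order of $\Delta(j)/P\{L_\infty>j\}$ |
|---|---|---|
| $1.1$ | $j^{-5/3}$ | $j^{-1/6}$ |
| $1.2$ | $j^{-15/8}$ | $j^{-3/8}$ |
| $1.3$ | $j^{-15/7}$ | $j^{-9/14}$ |
| $\ge1.4$ | $j^{-5/2}$ | $j^{-1}$ |

In case (i), the retrial distribution enters the second order term only through $\mu$ and $ER_G$. We have no closed form for $ER_G$ for general $G$. Below the threshold this mean is not needed, and the leading term of $\Delta(j)$ is fully explicit.

Two cases are not treated here: tail asymptotics for $a\le2$, and retrial distributions outside Assumption B, such as deterministic retrial times.

## References

[1] D. Aldous (1987). Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels. *IEEE Trans. Inform. Theory* 33, 219–223.

[2] E. Altman and A. A. Borovkov (1997). On the stability of retrial queues. *Queueing Systems* 26, 343–363.

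[3] S. Asmussen, C. Klüppelberg and K. Sigman (1999). Sampling at subexponential times, with queueing applications. *Stochastic Process. Appl.* 79, 265–286.

[4] G. Bennett (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57, 33–45.

[5] N. H. Bingham, C. M. Goldie and J. L. Teugels (1987). *Regular Variation*. Cambridge University Press.

[6] J. Chover, P. Ney and S. Wainger (1973). Functions of probability measures. *J. Analyse Math.* 26, 255–302.

[7] S. Foss, L. T. Rolla and V. Sidoravicius (2015). Greedy walk on the real line. *Ann. Probab.* 43, 1399–1418.

[8] S. W. Fuhrmann and R. B. Cooper (1985). Stochastic decompositions in the M/G/1 queue with generalized vacations. *Oper. Res.* 33, 1117–1129.

[9] A. Gómez-Corral (1999). Stochastic analysis of a single server retrial queue with general retrial times. *Naval Res. Logist.* 46, 561–581.

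[10] D. P. Kroese and V. Schmidt (1992). A continuous polling system with general service times. *Ann. Appl. Probab.* 2, 906–927.

[11] H.-M. Liang and V. G. Kulkarni (1993). Stability condition for a single-server retrial queue. *Adv. Appl. Probab.* 25, 690–701.

[12] B. Liu, J. Min and Y. Q. Zhao. Refined tail asymptotic properties for the $M^X/G/1$ retrial queue. arXiv:1801.02525.

[13] B. Liu and Y. Q. Zhao. Second order asymptotic properties for the tail probability of the number of customers in the M/G/1 retrial queue. arXiv:1801.09607.

[14] H. Masuyama. Subexponential tail equivalence of the stationary queue length distributions of BMAP/GI/1 queues with and without retrials. arXiv:1310.4608.

[15] T. Phung-Duc. Retrial queueing models: a survey on theory and applications. arXiv:1906.09560.

[16] W. Shang, L. Liu and Q.-L. Li (2006). Tail asymptotics for the queue length in an M/G/1 retrial queue. *Queueing Systems* 52, 193–198.

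[17] N. Veraverbeke (1977). Asymptotic behaviour of Wiener–Hopf factors of a random walk. *Stochastic Process. Appl.* 5, 27–37.

[18] K. Yamamuro (2012). The queue length in an M/G/1 batch arrival retrial queue. *Queueing Systems* 70, 187–205.

[19] T. Yang, M. J. M. Posner, J. G. C. Templeton and H. Li (1994). An approximation method for the M/G/1 retrial queue with general retrial times. *European J. Oper. Res.* 76, 552–562.

[20] A. P. Zwart (2001). Tail asymptotics for the busy period in the GI/G/1 queue. *Math. Oper. Res.* 26, 485–493.
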